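# The Cost of Trace Norm Minimization in Gradient–Vector Products, for Every Feature Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe suits large trace norm problems because it only multiplies the gradient by vectors and only makes rank-one updates. This paper determines, up to logarithmic factors, how many such products are needed as a function of two spectra.

On the theoretical side, let a convex objective on $\mathbb R^{d\times m}$ have its curvature bounded by a feature covariance $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let its gradient at the optimum have singular values at most $\sigma_1\ge\sigma_2\ge\cdots$. For radius $\theta$ and accuracy $\varepsilon$, let $k$ be the least positive integer with $\theta^2\lambda_{k+1}\le\varepsilon k$, and put

$$N=k+\max_{r\le k}\theta\sqrt{r\lambda_r/\varepsilon}+\min_{j\ge0}\Big\{j+k\sqrt{\theta\sigma_{j+1}/\varepsilon}\Big\}.$$

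A randomized algorithm that knows the two sequences, and can also multiply $\Sigma$ by vectors, finds a feasible $\varepsilon$-optimal point with $\tilde O(N)$ products. Conversely, for every $\Sigma$, every $(\sigma_j)$ and every $m\ge N$, any randomized algorithm that sees the objective only through gradient–vector products needs $\Omega(N)-O(1)$ of them.

On the algorithmic side, the cost of acceleration and the cost of eigenvector computation add instead of multiplying, and the query points are still built by rank-one updates. For linear models with smooth losses, unit radius, unit residual and $\lambda_i=i^{-a}$, the optimal exponent of $1/\varepsilon$ in high dimension is $\max\{\frac12,\frac{2(3+a)}{(1+a)(5+a)}\}$. The Frank-Wolfe guarantee with Lanczos iteration has exponent $3/2$.

## 1 Introduction

A linear classifier with $d$ features and $m$ classes is a $d\times m$ matrix $W$. Forming its gradient on $n$ samples takes about $ndm$ operations. If the predictions are stored, multiplying this gradient by a vector takes only $O(n(d+m))$ operations, and so does a rank-one update of $W$. On a cluster, a product also needs only $O(d+m)$ numbers per link. These savings motivate the use of Frank-Wolfe for

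$$\min_{W\in\mathbb R^{d\times m}} f(W)\quad\text{s.t.}\quad\|W\|_{\rm tr}\le\theta. \tag{1.1}$$

Zheng (2018) proves that Frank-Wolfe keeps its $O(1/t)$ rate when epoch $t$ uses about $t$ power iterations. This amounts to $\tilde O(\varepsilon^{-2})$ products, and Lanczos iteration lowers the count to $\tilde O(\varepsilon^{-3/2})$. Yet his experiments on multi-task least squares and multinomial logistic regression succeed with one or two power iterations per epoch. How many products do such problems really require?

The Frank-Wolfe bounds describe the data by one curvature constant and one Lipschitz constant. We keep the two full spectra instead.

**Definition.** Let $\Sigma\succeq0$. A differentiable function $f$ is *$\Sigma$-smooth* if, for all $W$ and $\Delta$,

$$f(W+\Delta)\le f(W)+\langle\nabla f(W),\Delta\rangle+\tfrac12\operatorname{tr}(\Delta^T\Sigma\Delta).$$

A *product* is the evaluation of $\nabla f(W)v$, $\nabla f(W)^Tu$ or $\Sigma u$. The algorithm chooses the vector and the point $W$, which need not be feasible. Arithmetic is exact.

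Both of the above learning problems are $\Sigma$-smooth, with $\Sigma$ the second-moment matrix of the features.

The paper is organized as follows. Section 2 recalls the tools. Section 3 develops the building blocks, and Section 4 assembles and analyzes the algorithm. Section 5 proves the lower bound. Section 6 returns to the learning problems.

### 1.1 Contributions

Let $f^*$ be the optimal value of (1.1) and $G^*$ the gradient at a minimizer. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Fix bounds $\sigma_1\ge\dots\ge\sigma_d\ge0$ on the singular values of $G^*$, and extend both sequences by zeros. Define

$$k_\varepsilon=\min\{k\ge1:\theta^2\lambda_{k+1}\le\varepsilon k\},$$

$$N_\varepsilon=k_\varepsilon+\max_{r\le k_\varepsilon}\theta\sqrt{\frac{r\lambda_r}{\varepsilon}}+\min_{0\le j\le d}\Big\{j+k_\varepsilon\sqrt{\frac{\theta\sigma_{j+1}}{\varepsilon}}\Big\}. \tag{1.2}$$

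Put $\Gamma=\theta\sigma_1+\theta^2\lambda_1$ and $\iota=\ln\big(2(d+m)(1+\Gamma/\varepsilon)\big)$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.1 (Upper bound).** *Let $f$ be convex and $\Sigma$-smooth, with $\sigma_j(G^*)\le\sigma_j$ for all $j$. There is a randomized algorithm that, given $\theta,\varepsilon,(\lambda_i),(\sigma_j)$, makes at most $C\iota^CN_\varepsilon$ products and returns a feasible $W$ satisfying $f(W)-f^*\le\varepsilon$ with probability at least $2/3$. Its query points are built in $O(\iota)$ matrix registers by at most $C\iota^CN_\varepsilon$ rank-one updates and linear combinations of two registers.*

*The same bound on products holds when $f$ is defined on all symmetric matrices and $W$ is constrained to be symmetric, or positive semidefinite.*

**Theorem 1.2 (Lower bound).** *Fix any $d,\Sigma,(\sigma_j),\theta,\varepsilon$, and any $m\ge N_\varepsilon$. Suppose that a randomized algorithm knows these data, sees $f$ only through products, and makes at most $q$ of them. Suppose that it returns a feasible $\varepsilon$-optimal point of (1.1) with probability at least $2/3$ for every convex $\Sigma$-smooth quadratic with $\sigma_j(G^*)\le\sigma_j$. Then $q\ge cN_\varepsilon-C$.*

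The terms of (1.2) have a simple reading.

- The number $k_\varepsilon$ is the rank that matters at accuracy $\varepsilon$.
- The second term is the cost of acceleration. The quantity $\max_{r\le k}r\lambda_r$ is within a factor $1+\ln k$ of $\lambda_1+\dots+\lambda_k$.
- The third term is the cost of eigenvector computation. One learns $j$ directions of the gradient outright and pays for $k_\varepsilon$ Lanczos runs on the remainder. It vanishes when $G^*=0$.

**Corollary 1.3 (Linear models).** *Fix $\Sigma\succ0$ and $\rho\ge0$. Consider the objectives $f(W)=\frac1n\sum_i\ell_i(W^Tx_i)$ such that*

- *each $\ell_i$ is convex with a $1$-Lipschitz gradient;*
- *$\frac1n\sum_ix_ix_i^T=\Sigma$;*
- *$\frac1n\sum_i|\nabla\ell_i(W^{*T}x_i)|^2\le\rho^2$ at a minimizer $W^*$ of (1.1).*

*The bounds of both theorems hold for problem (1.1) on this class, with $\sigma_j=\rho\,(\sum_{i\le j}\lambda_i^{-1})^{-1/2}$. In particular, let $\theta=\rho=1$ and $\lambda_i=i^{-a}$ for a fixed $a\ge0$, and let $d,m\ge\varepsilon^{-2}$ be polynomial in $1/\varepsilon$. Then the optimal number of products is $\tilde\Theta(\varepsilon^{-e(a)})$, where*

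$$e(a)=\max\Big\{\frac12,\ \frac{2(3+a)}{(1+a)(5+a)}\Big\}.$$

The exponent decreases from $6/5$ at $a=0$ and reaches $1/2$ at $a=2\sqrt2-1$. From this threshold on, the number of products matches, up to logarithms, the number of full gradients used by Nesterov's method.

### 1.2 Related work

Hazan (2008) and Jaggi (2013) combine Frank-Wolfe with approximate eigenvectors. Zheng (2018) and Zheng, Bellet and Gallinari (2018) give the probabilistic analysis and the distributed implementation. With Lanczos iteration, these methods use about $(1+\theta^2\lambda_1/\varepsilon)(1+\sqrt{\Gamma/\varepsilon})$ products. The quantity $N_\varepsilon$ never exceeds a constant times this. Faster variants (Garber 2016, 2026; Allen-Zhu et al. 2017) assume strong convexity or quadratic growth, whereas we assume neither.

For vector problems, spectrum-dependent bounds are known for coordinate descent (Allen-Zhu et al. 2016) and sketched gradients (Yue et al. 2023). These works count scalar measurements and have no trace norm constraint.

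Our algorithm borrows several ideas:

- the matrix exponentiated gradient step (Tsuda et al. 2005), for which low-rank sketches were developed by Baes et al. (2013) and Carmon et al. (2019a);
- the primal-dual view of acceleration (Lan and Zhou 2018), with the extrapolation of Chambolle and Pock (2011);
- attraction to past iterates to absorb variance (Allen-Zhu 2017; Alacaoglu and Malitsky 2022);
- sampling from a difference of iterates (Carmon et al. 2019b).

Making two oracle costs add is the aim of gradient sliding (Lan 2016). Here one of the costs sits inside the mirror step, and we separate it by a different device, Lemma 3.4. That lemma, the sketch of Lemma 3.3 and the multi-level schedule are the new ingredients.

The lower bound uses the Wishart method of Braverman et al. (2020), in the rectangular form of Zhang et al. (2026). Lemma 5.1 is due to them. Simchowitz et al. (2018) and Dereziński et al. (2026) prove related lower bounds for PCA and linear systems. Our part is the two reductions to (1.1).

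## 2 Background

This section fixes the notation and states the standard results used later.

### 2.1 Smoothness

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm tr},\|\cdot\|_F,\|\cdot\|_{\rm sp}$ for the trace, Frobenius and spectral norms. The orthogonal projector onto a subspace $V$ is $P_V$, and $P^\perp=I-P$. A matrix is *explicit* if it is stored as a multiple of $I$ plus a factored low-rank matrix.

If $f$ is convex and $1$-smooth on the whole space for a norm with dual norm $\|\cdot\|_*$, then

$$f(Y)\ge f(Z)+\langle\nabla f(Z),Y-Z\rangle+\tfrac12\|\nabla f(Y)-\nabla f(Z)\|_*^2. \tag{2.1}$$

### 2.2 Relative entropy

Let $\mathcal K=\{Z\in\mathbb S^p:Z\succeq0,\ \operatorname{tr}Z\le1\}$. For $x,x'\in\mathcal K$ with $x'\succ0$, put

$${\rm KL}(x\|x')=\operatorname{tr}(x\ln x-x\ln x'-x+x').$$

For a finitely supported distribution $\mathcal X$, the notation ${\rm KL}(x\|\mathcal X)$ means the average over $x'\sim\mathcal X$. Cauchy–Schwarz and Klein's inequality give

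$$\tfrac14\|x-x'\|_{\rm tr}^2\le\|x^{1/2}-x'^{1/2}\|_F^2\le{\rm KL}(x\|x'). \tag{2.2}$$

The Gibbs variational principle and the Golden–Thompson inequality give, for symmetric $Y$,

$$\langle Y,x\rangle\le{\rm KL}(x\|x')+\operatorname{tr}\big(x'(e^Y-I)\big). \tag{2.3}$$

The minimizer of $\langle M,x\rangle+{\rm KL}(x\|\mathcal X)$ over $\mathcal K$ is $x=\exp(\mathbb E_{\mathcal X}\ln x'-M-\xi I)$ for some $\xi\ge0$. For all $Z\in\mathcal K$ it satisfies

$$\langle M,x-Z\rangle\le{\rm KL}(Z\|\mathcal X)-{\rm KL}(Z\|x)-{\rm KL}(x\|\mathcal X). \tag{2.4}$$

### 2.3 Randomized linear algebra

Let $A\in\mathbb S^p$ be accessible through products. Each subroutine below fails with probability at most $\delta$, and the costs omit powers of $\ln(p/\delta)$.

- **(R1)** If $A\succeq0$, then $\gamma^{-1/2}$ products yield a unit $u$ with $u^TAu\ge(1-\gamma)\|A\|_{\rm sp}$ (Kuczyński and Woźniakowski 1992, Theorem 4.2).
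- **(R2)** With $j$ products one finds a subspace $U$ of dimension at most $j$ and a number $\mu$ with $\|P_U^\perp A\|_{\rm sp}\le\mu\le2\sigma_{j+1}(A)$. This is Theorem 1 of Musco and Musco (2015), repeated, with residuals estimated by (R1).
- **(R3)** Averaging $|As|^2$ over $O(\ln(1/\delta))$ Gaussian vectors $s$ and rescaling gives a number between $\|A\|_F^2$ and $2\|A\|_F^2$.

We also use two facts about Gaussian variables.

- **(G1)** If $Y$ is a polynomial of degree two in Gaussian variables, with values in a Euclidean space, then $(\mathbb E|Y|^j)^{1/j}\le(j-1)(\mathbb E|Y|^2)^{1/2}$ for $j\ge2$ (hypercontractivity; Janson 1997).
- **(G2)** With probability at least $0.99$, an $a\times b$ standard Gaussian matrix with $a\ge b$ has all its singular values between $c(a-b+1)/\sqrt a$ and $C\sqrt a$ (Davidson and Szarek 2001; Chen and Dongarra 2005).

## 3 Building blocks

This section reduces the problem to a normal form and proves four lemmas. The objective will be written as its linearization at a fixed point plus a convex remainder. Lemmas 3.2 and 3.4 handle the linear part, and Lemmas 3.1 and 3.3 handle the remainder.

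### 3.1 One normal form for three matrix spaces

We may assume $\varepsilon\le\Gamma$, since otherwise $W=0$ is a solution. Each feasible set is a linear image of $\mathcal K$. In the table, $Z_{ij}$ are the blocks of $Z$ and $G$ is the original gradient.

| Space | Substitution | New $\Sigma$ | New gradient |
|---|---|---|---|
| General | $W=2\theta Z_{12}$ | ${\rm diag}(4\theta^2\Sigma,0)$ | $\theta\begin{pmatrix}0&G\\G^T&0\end{pmatrix}$ |
| Symmetric | $W=\theta(Z_{11}-Z_{22})$ | $2\theta^2{\rm diag}(\Sigma,\Sigma)$ | $\theta\,{\rm diag}(G,-G)$ |
| Positive semidefinite | $W=\theta Z$ | $\theta^2\Sigma$ | $\theta G$ |

A product for the new problem costs at most two products for the old one. Up to scaling, each nonzero eigenvalue or singular value is at most duplicated.

Until the end of Section 4, the symbols $f,\Sigma,\lambda_i,\sigma_j,G^*$ refer to the new problem on $\mathcal K$, and $Z^*$ is a fixed minimizer. The numbers $k_\varepsilon,N_\varepsilon,\Gamma,\iota$ keep their original values. On $\mathcal K$ the gradient has spectral norm $O(\Gamma)$.

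Let $R\ge1$ be a factor chosen in Section 4.4, and put $\varepsilon_*=\varepsilon/R$. Take powers of two $k\asymp Rk_\varepsilon$ and $N\asymp R^2N_\varepsilon$, with large enough constants and $k\le N$. Then (1.2) gives

$$\max_{r\le k}r\lambda_r\le\varepsilon_*N^2,\qquad\lambda_{k+1}\le\varepsilon_*k,\qquad\sigma_{N+1}\le\varepsilon_*N^2/k^2. \tag{3.1}$$

For the first inequality, note that $r\lambda_r\le4\varepsilon k_\varepsilon k$ when $2k_\varepsilon<r\le k$.

By adding coordinates on which $f$ does not depend, we assume $p\ge8N$. Put $\iota_1=\iota+\ln R$, so that $\ln(pN\Gamma/\varepsilon_*)=O(\iota_1)$. We write $A\lesssim B$, or $A=\tilde O(B)$, for $A\le C\iota_1^CB$.

We analyze an idealized run in which any failed call to (R1)–(R3) is replaced by a correct answer. At a logarithmic cost, the real run agrees with it with probability at least $0.99$.

### 3.2 Levels and memory

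Directions of high curvature must be refreshed often, and the others rarely. We therefore sort the directions into levels.

Write $k=2^{L-1}$, and apply (R2) to $\Sigma$ with $j=1,2,4,\dots,k$. For $1\le\ell\le L$, let $Q_\ell$ project onto the orthogonal complement of the first $\ell$ subspaces found. Then $Q_\ell$ has corank less than $2^\ell$, and $\|Q_\ell\Sigma Q_\ell\|_{\rm sp}\le2\lambda_{2^{\ell-1}+1}$. Put $Q_0=I$, $Q_{L+1}=0$, and

$$\mathcal P_\ell\Delta=Q_\ell\Delta Q_\ell-Q_{\ell+1}\Delta Q_{\ell+1}\qquad(0\le\ell\le L).$$

The maps $\mathcal P_\ell$ are mutually orthogonal projections of $\mathbb S^p$ that sum to the identity. For $\ell<L$, the matrix $\mathcal P_\ell\Delta$ has rank $O(2^\ell)$ and is determined by $O(2^\ell)$ products with $\Delta$.

Give each level a weight and a period:

$$\beta_\ell=4(L+1)\varepsilon_*N^22^{-\ell},\quad T_\ell=2^\ell\quad(\ell<L);\qquad\beta_L=2(L+1)\varepsilon_*k,\quad T_L=N.$$

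Thus $\beta_\ell T_\ell\lesssim\varepsilon_*N^2$ at every level. Define a norm and its dual by

$$\|\Delta\|_\beta^2=\sum_\ell\beta_\ell\|\mathcal P_\ell\Delta\|_F^2,\qquad\|g\|_{\beta*}^2=\sum_\ell\beta_\ell^{-1}\|\mathcal P_\ell g\|_F^2.$$

Since $\mathcal P_\ell\Delta=Q_\ell\mathcal P_\ell\Delta$, Cauchy–Schwarz and (3.1) give $\operatorname{tr}(\Delta\Sigma\Delta)\le\|\Delta\|_\beta^2$. Hence (2.1) holds for this norm. In particular,

$$\|\nabla f(Z)-G^*\|_{\beta*}^2\le2(f(Z)-f^*)\qquad(Z\in\mathcal K). \tag{3.2}$$

To keep stale information useful, the iterates will be attracted to their past at all time scales. Write $N=2^J$, put $q_i=2^{-\min(i,J)}$ for $1\le i\le J+1$, and define

$$\pi_r=\sum_iq_i^2(1-q_i)^{r-1}\quad(r\ge1),\qquad\bar r=\sum_r\min(r,N)\,\pi_r.$$

Then $\sum_r\pi_r=1$, $\pi_1\ge1/4$ and $1\le\bar r\le J+1$. Choosing $q_i\in[1/(2r),1/r]$ shows that $\pi_r\ge1/(16r^2)$ for $r\le N$.

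**Lemma 3.1.** *Let $w_0,\dots,w_N$ lie in a normed space, and put $\mathcal E=\sum_{u<v}\pi_{v-u}\|w_v-w_u\|^2$. Let $T$ divide $N$, and let $s(t)$ be the largest multiple of $T$ strictly below $t$. Then*

$$\sum_{t=1}^N\|w_t-w_{s(t)}\|^2\lesssim T\mathcal E,\qquad\max_t\|w_t-w_0\|^2\lesssim\mathcal E.$$

*Proof.* Take a window $I=[s,s+T]$ and let $\mathcal E(I)$ be the part of $\mathcal E$ with $u,v\in I$. Any point of $I$ is joined to $I$ by $O(\ln N)$ nested intervals, each at most twice as long as the previous one. For consecutive intervals $I'\subset I''$, Jensen's inequality bounds the squared distance between the two means of $w$ by

$$\frac4{|I''|^2}\sum_{u<v\in I''}\|w_v-w_u\|^2\le64\,\mathcal E(I).$$

So $w$ has squared diameter $\lesssim\mathcal E(I)$ on $I$. Summing over the windows gives the first claim, and the window $[0,N]$ gives the second. ∎

### 3.3 Splitting a fixed gradient

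Fix $Z_0\in\mathcal K$, and put $G_0=\nabla f(Z_0)$ and $e_0=f(Z_0)-f^*$. The next lemma writes a shift of $G_0$ as a known part $K$ plus a small positive semidefinite part $S$. It also provides a flat matrix $F$ on which unused trace can be placed.

**Lemma 3.2.** *With $\tilde O(N)$ products one finds numbers $\nu,\mu\ge0$, explicit matrices $K$ and $F$, and a projector $P\succeq I-Q_L$ of rank at most $3k$. One also obtains access to a matrix $S$, at the cost of one product per multiplication. These objects satisfy:*

1. *$\|G_0+\nu I-K-S\|_{\rm sp}\le\varepsilon_*$, $\ \|K\|_{\rm sp}=O(\Gamma)$, $\ P^\perp KP^\perp\succeq0$, and $0\preceq S\preceq8\mu I$;*
2. *$F=Q_LFQ_L\in\mathcal K$, $\ \|F\|_F^2\le1/k$, and $\langle G_0,F\rangle\le-\nu+\mu k^2/N^2$;*
3. *$\mu k^2/N^2\lesssim\varepsilon_*+\sqrt{\varepsilon_*e_0}$.*

*Proof.* Regard $A=Q_LG_0Q_L$ as an operator on the range of $Q_L$. Apply (R2) with $j=2N$ to get $U$ and $\mu$. By Weyl's inequality and (3.2),

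$$\mu/2\le\sigma_{N+1}+\|\mathcal P_L(G_0-G^*)\|_F/\sqrt N\le\sigma_{N+1}+\sqrt{2\beta_Le_0/N}.$$

Together with (3.1), this proves the third statement.

Next we isolate the large eigenvalues. Let $U_i=U+AU+\dots+A^iU$, let $\Pi_i$ project onto $U_i^\perp$, and fix a depth $i_0=O(\iota_1)$. We have $\Pi_{i+1}A=\Pi_{i+1}A\Pi_i$ and $\|\Pi_iA\|_{\rm sp}\le\mu$.

Let $x$ be a unit eigenvector of the compression of $A$ to $U_{i_0}$, with eigenvalue $\chi$ satisfying $|\chi|>2\mu$. For $i<i_0$ we get $|\chi|\,|\Pi_{i+1}x|\le\mu|\Pi_ix|$. Therefore

$$|Ax-\chi x|=|\Pi_{i_0}Ax|\le\mu2^{1-i_0}.$$

Let $\mathcal R$ be the span of these eigenvectors, and $\mathcal R'$ its orthogonal complement in the range of $Q_L$. For large enough $i_0$, the matrix $A'=P_{\mathcal R}AP_{\mathcal R}+P_{\mathcal R'}AP_{\mathcal R'}$ is within $\varepsilon_*$ of $A$. Its first block is explicit. Its second block has norm at most $4\mu$, because $A$ is within $2\mu$ of its compression to $U_{i_0}$.

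Now put $\varepsilon'=\mu k^2/N^2$. Choose orthonormal $u_1,\dots,u_k$ successively, each in $\mathcal R$ or in $\mathcal R'$. We require $u_i^TA'u_i$ to be within $\varepsilon'$ of the least eigenvalue of $A'$ compressed to the complement of the earlier vectors. This compression remains block diagonal. Its first block is explicit, and (R1), applied to $4\mu I$ minus its second block, costs $\tilde O(N/k)$ products.

Put $\nu'=\varepsilon'-\max_iu_i^TA'u_i$. The least eigenvalues are nondecreasing in $i$, so $A'\succeq-\nu'I$ on the complement of all the $u_i$. If $\nu'>0$, take $\nu=\nu'$ and $F=\frac1k\sum_iu_iu_i^T$. Otherwise take $\nu=0$ and $F=0$. Since $u_i^TA'u_i=u_i^TG_0u_i$, the second statement holds.

Finally, let $P=I-Q_L+\sum_iu_iu_i^T$ and $P'=P_{\mathcal R'}P^\perp$, which is a projector. Set

$$S=P'\big(A+\min(\nu,4\mu)I\big)P',\qquad K=G_0-A+A'+\nu I-S.$$

Then $0\preceq S\preceq8\mu I$. The block $P^\perp KP^\perp$ is the sum of an explicit positive semidefinite matrix on $\mathcal R$ and $(\nu-4\mu)_+P'$. The columns $KP$ cost $O(k)$ products. The first statement follows. ∎

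### 3.4 Sketching a gradient difference

A mirror step must be accurate in the directions where the current iterate has mass. Elsewhere, it only has to notice promising directions, and one randomly started power step is enough for that.

**Lemma 3.3.** *Let $P$ be a projector of rank at most $3k$. Let $\mathcal X$ be a finitely supported distribution on positive definite matrices in $\mathcal K$. Let $\Delta\in\mathbb S^p$, $v\ge\max(\|\Delta\|_F^2,1/N)$ and $v^\perp=\|P^\perp\Delta P^\perp\|_F^2$. With $O(\ln N)$ products with $\Delta$, one can form a random symmetric $\hat\Delta$ of rank $O(\ln N)$ with the following properties.*

1. *For every fixed $Z\in\mathcal K$ and every random $x\in\mathcal K$, possibly dependent on $\hat\Delta$,*
$$\mathbb E\langle\Delta-\hat\Delta,x-Z\rangle\le Cv+\tfrac18\,\mathbb E\,{\rm KL}(x\|\mathcal X).$$
2. *$P^\perp\hat\Delta P^\perp=Y_0+Y_1-Y_2$, where $Y_0$ is deterministic, $\mathbb EY_1=0$, $Y_2\succeq0$, and*
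$$\|Y_0\|_F^2\le v^\perp,\qquad\mathbb E\|Y_1\|_F^2\le CNv^\perp,\qquad\mathbb E\operatorname{tr}Y_2\le Nv^\perp+kv.$$

*Proof.* Let $z$ be the mean of $\mathcal X$, and put $\Omega=PzP+P^\perp zP^\perp+P/k$. Then $z\preceq2\Omega$, $\operatorname{tr}\Omega\le4$, and $\Omega$ commutes with $P$. Put $\tau=C_1v$ for a large constant $C_1\ge64$.

Let $B_\infty$ be the spectral projector of $\Omega$ for $[0,\tau]$. Group the other eigenvalues into intervals $(2^i\tau,2^{i+1}\tau]$, and split each group according to $P$ and $P^\perp$. This gives $O(\ln N)$ projectors $B_1,B_2,\dots$, listed so that the lower endpoints $\tau_j$ are nonincreasing. The rank $r_j$ of $B_j$ is at most $4/\tau_j$.

Put $R_j=\frac12B_j+\sum_{j'>j}B_{j'}+B_\infty$ and $\Delta_\infty=B_\infty\Delta B_\infty$. Draw a standard Gaussian vector $s$, put $s_j=B_js$ and $w_j=R_j\Delta s_j$, and define

$$\hat\Delta=\sum_j(w_js_j^T+s_jw_j^T)-\tau^{-1}(\Delta_\infty s)(\Delta_\infty s)^T.$$

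The first sum has mean $\Delta-\Delta_\infty$.

We begin with the bias $\Phi=\Delta-\mathbb E\hat\Delta=\Delta_\infty+\Delta_\infty^2/\tau$. It satisfies

$$-\tfrac\tau4I\preceq\Phi\preceq\tfrac\tau4I+\tfrac2\tau\Delta_\infty^2.$$

By (2.2), $\|\Delta_\infty x^{1/2}\|_F^2\le2\|\Delta_\infty x'^{1/2}\|_F^2+2v\,{\rm KL}(x\|x')$. Average over $x'\sim\mathcal X$ and use $B_\infty zB_\infty\preceq2\tau I$. This gives

$$\langle\Phi,x-Z\rangle\le\tfrac\tau2+8v+\tfrac1{16}{\rm KL}(x\|\mathcal X). \tag{3.3}$$

Now consider the noise $Y=\hat\Delta-\mathbb E\hat\Delta$. The summands of $\hat\Delta$ are independent. Moreover,

$$\mathbb E|\Delta s_j|^2|s_j|^2\le3r_j\|\Delta B_j\|_F^2,\qquad\mathbb E|\Delta_\infty s|^4\le3v^2.$$

The vectors $s_j$ and $w_j$ lie in a subspace on which the quadratic form of $z$ is at most $4\tau_j$. Therefore

$$\mathbb E\|Y\|_F^2\le\frac{48}{C_1}+\frac3{C_1^2},\qquad\mathbb E\operatorname{tr}(zY^2)\le\sum_j48\tau_jr_j\|\Delta B_j\|_F^2+\frac{6v^2}\tau\le Cv.$$

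For large $C_1$, (G1) gives $\mathbb Ee^{32\|Y\|_F}\le2$ and $\mathbb E(\operatorname{tr}zY^2)^2\le Cv^2$. Apply (2.3) to $-16Y$, and then use $\mathbb EY=0$ and Cauchy–Schwarz:

$$\mathbb E\langle-Y,x-Z\rangle\le\tfrac1{16}\mathbb E\,{\rm KL}(x\|\mathcal X)+8\,\mathbb E\big[e^{16\|Y\|_F}\operatorname{tr}(zY^2)\big]\le\tfrac1{16}\mathbb E\,{\rm KL}(x\|\mathcal X)+Cv.$$

Adding (3.3) proves the first statement.

For the second, all $B_j$ and $R_j$ commute with $P$, and each $s_j$ lies in the range of $P$ or of $P^\perp$. Hence the $P^\perp$ block of the first sum is the same sum formed from $P^\perp\Delta P^\perp$. Let $Y_0$ be its mean and $Y_1$ its centered part. Then $\|Y_0\|_F^2\le v^\perp$ and $\mathbb E\|Y_1\|_F^2\le48v^\perp/\tau\le CNv^\perp$.

Let $Y_2$ be the $P^\perp$ block of the subtracted term, so that $\mathbb E\operatorname{tr}Y_2\le\|\Delta_\infty\|_F^2/\tau$. If $\tau<1/k$, then $B_\infty\preceq P^\perp$ and this is at most $Nv^\perp$. Otherwise it is at most $kv$. ∎

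### 3.5 Paying for a linear term lazily

Suppose that $S\succeq0$ has been multiplied by a basis of a subspace $V$. We then know its Nyström approximation

$$S_V=SP_V(P_VSP_V)^\dagger P_VS=S^{1/2}P_{S^{1/2}V}S^{1/2}.$$

It increases with $V$, satisfies $0\preceq S_V\preceq S$, and agrees with $S$ on $V$.

The algorithm will use $S_V$ in place of $S$, so it underestimates the cost of its iterates. The next lemma shows that little of the missing cost remains once the sum of the iterates is shrunk. This is what removes the Lanczos run from each step.

**Lemma 3.4.** *Let $S\succeq0$ and $B\succ0$. Let $V_1\subsete\dots\subseteq V_M$ be subspaces and $X_1,\dots,X_M\succeq0$ be matrices with $\sum_iP_{V_i}^\perp X_iP_{V_i}^\perp\preceq\zeta I$. Put $A=\sum_iX_i$. Then*

$$\langle S,A(A+B)^{-1}A\rangle\le\sum_i\langle S_{V_i},X_i\rangle+\zeta\|S\|_{\rm sp}(1+\log_2M)^2\ln\det(I+B^{-1}A).$$

*Proof.* Put $A_r=\sum_{i\le r}X_i$ and $H_r=(A_r+B)^{-1}$. With the conventions $S_{V_0}=0$ and $S_{V_{M+1}}=S$, let $D_r=S_{V_{r+1}}-S_{V_r}\succeq0$ for $0\le r\le M$. These matrices sum to $S$, and $D_r$ vanishes on $V_r$ for $r\ge1$.

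For every vector $w$ and every $r$,

$$w^TAH_MAw=\max_y\{2y^TAw-y^T(A+B)y\}\le w^TA_rH_rA_rw+w^T(A-A_r)w.$$

The inequality comes from maximizing the two parts separately. Pairing with $D_r$ and summing over $r$ gives

$$\langle S,AH_MA\rangle\le\sum_i\langle S_{V_i},X_i\rangle+\sum_{r=1}^M\operatorname{tr}(H_rA_rD_rA_r). \tag{3.4}$$

Put $l=1+\log_2M$, $\gamma=\zeta\|S\|_{\rm sp}l^2$ and $E_j=\sum_{r\le j}A_rD_rA_r$. We claim that $E_j\preceq\gamma A_j$. Fix a vector $y$, and for an interval $I$ let $b_I=\sum_{i\in I}P_{V_i}^\perp X_iy$. Cauchy–Schwarz and the hypothesis give

$$|b_I|^2\le\zeta\sum_{i\in I}y^TX_iy.$$

Since $D_r$ vanishes on $V_i$ for $i\le r$, we have $D_r^{1/2}A_ry=D_r^{1/2}b_{[1,r]}$. Each interval $[1,r]$ is a disjoint union of at most $l$ dyadic intervals. Each index lies in at most $l$ dyadic subintervals of $[1,M]$. Thus

$$y^TE_jy\le l\sum_{I\subseteq[1,j]\text{ dyadic}}b_I^T\Big(\sum_rD_r\Big)b_I\le\gamma\,y^TA_jy,$$

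which proves the claim.

The matrices $H_r$ decrease. Set $H_{M+1}=0$ and sum by parts twice. The last term of (3.4) becomes

$$\sum_r\operatorname{tr}\big((H_r-H_{r+1})E_r\big)\le\gamma\sum_r\operatorname{tr}\big((H_r-H_{r+1})A_r\big)=\gamma\sum_r\operatorname{tr}(H_rX_r).$$

By concavity of $\ln\det$, we have $\operatorname{tr}(H_rX_r)\le\ln\det(A_r+B)-\ln\det(A_{r-1}+B)$. The sum telescopes. ∎

*Remark.* The dyadic step is the Rademacher–Menshov argument. The last step is the log-determinant potential of online regression (Azoury and Warmuth 2001).

## 4 The algorithm and its convergence

This section proves Theorem 1.1. We describe one phase, show that it halves the error up to a small additive term, count its products, and then restart it.

### 4.1 One phase

A phase takes $Z_0\in\mathcal K$ and a parameter $\eta>0$. Define

$$h(Z)=f(Z)-f(Z_0)-\langle G_0,Z-Z_0\rangle,$$

$$\alpha=\frac{7\bar r}N,\quad a=\frac\alpha\eta,\quad\zeta=\frac kN,\quad\kappa=\ln(pN),\quad\delta=\frac1p\min\Big\{\frac1{N^2},\frac{\varepsilon_*^2}{\Gamma^2}\Big\}.$$

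Let $s_\ell(t)$ be the largest multiple of $T_\ell$ strictly below $t$. In particular, $s_L(t)=0$.

For a symmetric matrix with spectral decomposition $A=\sum_i\chi_iu_iu_i^T$, let $A^\sharp=\|A\|_{\rm tr}\,{\rm sgn}(\chi_i)u_iu_i^T$, where $i$ is drawn with probability proportional to $|\chi_i|$. Set $0^\sharp=0$. Then $\mathbb EA^\sharp=A$ and $\|A^\sharp\|_F=\|A\|_{\rm tr}$.

**Algorithm 1.** Phase$(Z_0,\eta)$

*Initialization.* Compute $\nu,K,S,F,P$ by Lemma 3.2. Set $V=\{0\}$ and $\Xi=0$. For $t\le0$, set $y_t=Z_0$, $g_t=0$ and $z_t=\hat z_t=e^{-2\kappa}I$, and let $\mathcal X_t$ be the point mass at $z_t$.

*For $t=1,\dots,N$:*

1. Set $u_t=2\hat z_{t-1}-\hat z_{t-2}$ and $y_t=\big(\sum_r\pi_ry_{t-r}+\alpha u_t\big)/(1+\alpha)$. Write $g_t=\nabla h(y_t)$.
2. Set $c_t=\sum_{\ell<L}\mathcal P_\ell g_{s_\ell(t)}$ and $\Delta_t=a(g_t-c_t)$. Let $v_t$ be $1/N$ plus the estimate (R3) of $\|\Delta_t\|_F^2$. Form $\hat\Delta_t$ by Lemma 3.3, using $\mathcal X_{t-1}$ and $v_t$.
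3. Build a distribution $\mathcal X_t$ by repeating the following substep until its total weight is $1$.
   - Compute $x=\arg\min_{x\in\mathcal K}\ \langle a(c_t+K+S_V)+\hat\Delta_t,x\rangle+\sum_r\pi_r{\rm KL}(x\|\mathcal X_{t-r})$.
   - Give $x$ the largest weight $\omega$, not exceeding the remaining weight, such that $\Xi+\omega P_V^\perp xP_V^\perp\preceq\zeta I$.
   - Add $\omega P_V^\perp xP_V^\perp$ to $\Xi$. Then add $\ker(\Xi-\zeta I)$ to $V$.
4. Let $z_t$ be the mean of $\mathcal X_t$. Set $\hat z_t=\sum_{\ell\le L}\mathcal P_\ell\big(z_{s_\ell(t)}+(z_t-z_{s_\ell(t)})^\sharp\big)$.
5. If $k$ divides $t$, take the point $x$ in the support of $\mathcal X_t$ whose square root is closest to $\mathbb E_{\mathcal X_t}x'^{1/2}$ in Frobenius norm. Add to $V$ its eigenvectors with eigenvalue above $e^{-\kappa}$.

*Output.* Put $\bar z=\frac1N\sum_tz_t$ and

$$\tilde Z=\bar z\,(\bar z+\delta P+P^\perp/k)^{-1}\bar z,\qquad Z^+=\tilde Z+(1-\operatorname{tr}\tilde Z)F.$$

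Return $Z_1=\frac18Z_0+\frac78Z^+$.

Step 1 chooses the query point. The matrices $g_t$ and $\Delta_t$ are never formed, and a multiplication by either costs two products. Step 2 combines stored pieces of old gradients with a sketch of the difference.

Step 3 is the mirror step. Every new dimension of $V$ costs one product with $S$. The kernel of $\Xi-\zeta I$ stays inside $V$, so $\omega>0$. Each substep that does not finish its step enlarges this kernel, so a phase has at most $N+p$ substeps.

Step 4 compresses the iterate, so that the query points change by updates of low rank. Step 5 keeps $V$ close to the range of the iterates. The output is feasible because $0\preceq\tilde Z\preceq\bar z$.

### 4.2 Progress of a phase

Put $e_1=f(Z_1)-f^*$, and define two energies:

$$\mathcal E_g=\sum_{t=1}^N\sum_r\pi_r\|g_t-g_{t-r}\|_{\beta*}^2,\qquad\mathcal E_z=\sum_{t=1}^N\sum_r\pi_r\,\mathbb E_{x\sim\mathcal X_t}{\rm KL}(x\|\mathcal X_{t-r}).$$

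Both have finite expectation. The first is bounded, and (2.4) bounds the second in terms of the norms of the sketches.

**Proposition 4.1.** *If $\eta\ge C\iota_1^C\varepsilon_*$ for a large enough $C$, then*

$$\mathbb Ee_1\le e_0/2+\tilde O(\eta),\qquad\mathbb E[\mathcal E_g+\eta\mathcal E_z]\lesssim e_0+\eta.$$

*Proof.* We condition on the initialization.

*The variances.* Since $g_0=0$, we have $\Delta_t=a\sum_{\ell\le L}\mathcal P_\ell(g_t-g_{s_\ell(t)})$. Lemma 3.1 and $\beta_\ell T_\ell\lesssim\varepsilon_*N^2$ give

$$\sum_tv_t\lesssim1+a^2\varepsilon_*N^2\mathcal E_g\lesssim1+\varepsilon_*\mathcal E_g/\eta^2. \tag{4.1}$$

For a fixed run, draw $x_t\sim\mathcal X_t$ independently, and regard the $x_t^{1/2}$ as elements of an $L^2$ space. Denote their distances by $\varrho(s,t)$. By (2.2), their energy in the sense of Lemma 3.1 is at most $\mathcal E_z$, and $\|z_t-z_s\|_{\rm tr}\le2\varrho(s,t)$.

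Conditionally on everything before Step 4, the matrix $\hat z_t$ has mean $z_t$, and $\|\hat z_t-z_t\|_\beta^2$ has mean at most $4\sum_\ell\beta_\ell\varrho(t,s_\ell(t))^2$. Put $b_t=\hat z_t-\hat z_{t-1}$. Lemma 3.1 yields

$$\mathbb E\sum_t\big(\|\hat z_t-z_t\|_\beta^2+\|b_t\|_\beta^2\big)\lesssim\varepsilon_*N^2\,\mathbb E\mathcal E_z. \tag{4.2}$$

*The query points.* Let $h_t(Z)=h(y_t)+\langle g_t,Z-y_t\rangle$. This function is affine, so Step 1 and (2.1) give

$$(1+\alpha)h(y_t)\le\sum_r\pi_r\Big(h(y_{t-r})-\tfrac12\|g_t-g_{t-r}\|_{\beta*}^2\Big)+\alpha h_t(u_t).$$

Put $w_t=\alpha+\sum_{r>N-t}\pi_r$, so that $\sum_{t=1}^Nw_t=8\bar r$. Summing the above inequality and using $h(Z_0)=0$, we get

$$\sum_tw_th(y_t)+\tfrac12\mathcal E_g\le\alpha\sum_th_t(u_t).$$

Summing Step 1 in the same way shows that the $w$-weighted mean of the $y_t$ is

$$\bar y=\frac18Z_0+\frac7{8N}\sum_tu_t=\frac18Z_0+\frac7{8N}\Big(\sum_t\hat z_t-b_N\Big).$$

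By Jensen's inequality, $8\bar r\,h(\bar y)\le\sum_tw_th(y_t)$.

Next, $\hat z_t-u_t=b_t-b_{t-1}$ and $b_0=0$. Summation by parts gives

$$\alpha\sum_t\big(h_t(u_t)-h_t(\hat z_t)\big)=\alpha\sum_{t<N}\langle g_{t+1}-g_t,b_t\rangle-\alpha\langle g_N,b_N\rangle.$$

By Lemma 3.1 and Young's inequality, this is at most $\frac18\mathcal E_g+\tilde O(\alpha^2\sum_t\|b_t\|_\beta^2)$. Moreover,

$$\mathbb Eh_t(\hat z_t)=\mathbb Eh_t(z_t)\le h(Z^*)+\mathbb E\langle g_t,z_t-Z^*\rangle.$$

With (4.2), we obtain

$$\mathbb E\big[8\bar r\,h(\bar y)+\tfrac38\mathcal E_g\big]\le7\bar r\,h(Z^*)+\alpha\,\mathbb E\sum_t\langle g_t,z_t-Z^*\rangle+\tilde O(\varepsilon_*)\,\mathbb E\mathcal E_z. \tag{4.3}$$

*The mirror steps.* List all the substeps as $(x_i,\omega_i,V_i)$, where $V_i$ is the subspace used to compute $x_i$. The linear cost seen by the algorithm is

$$\Lambda=\frac1N\sum_i\omega_i\langle K+S_{V_i},x_i\rangle.$$

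Apply (2.4) with $Z=Z^*$ to each substep, and sum with the weights $\omega_i$. The terms ${\rm KL}(Z^*\|\cdot)$ telescope to at most $\bar r\,{\rm KL}(Z^*\|z_0)\le\bar r(2\kappa+1)$. The remaining entropy terms equal $-\mathcal E_z$.

We have $ac_t+\hat\Delta_t=ag_t-(\Delta_t-\hat\Delta_t)$ and $\langle S_{V_i},Z^*\rangle\le\langle S,Z^*\rangle$. By Lemma 3.3 and $\pi_1\ge1/4$, the sketching errors contribute at most $C\sum_tv_t+\frac12\mathcal E_z$ in expectation. Multiplying by $\eta$ and using (4.1) gives

$$\mathbb E\Big[\alpha\sum_t\langle g_t,z_t-Z^*\rangle+7\bar r\Lambda+\tfrac\eta2\mathcal E_z\Big]\le7\bar r\langle K+S,Z^*\rangle+\tilde O(\eta)+\tilde O(\varepsilon_*/\eta)\,\mathbb E\mathcal E_g. \tag{4.4}$$

Add (4.3) and (4.4). The assumption on $\eta$ lets us absorb the energy terms on the right. Dividing by $8\bar r$,

$$\mathbb E\Big[h(\bar y)+\tfrac78\Lambda+\frac{\mathcal E_g+\eta\mathcal E_z}{32\bar r}\Big]\le\tfrac78\big(h(Z^*)+\langle K+S,Z^*\rangle\big)+\tilde O(\eta). \tag{4.5}$$

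*The output.* Apply Lemma 3.4 with $X_i=\omega_ix_i$ and $B=N(\delta P+P^\perp/k)$. Its hypothesis is the invariant $\Xi\preceq\zeta I$. Fischer's inequality bounds the log-determinant by $3k\ln(1+1/\delta)+k\lesssim k$. Therefore

$$\langle S,\tilde Z\rangle\le\frac1N\sum_i\omega_i\langle S_{V_i},x_i\rangle+\tilde O(\mu k^2/N^2). \tag{4.6}$$

The removed part $\Theta=\bar z-\tilde Z$ is the parallel sum of $\bar z$ and $\delta P+P^\perp/k$. It is positive semidefinite and lies below both. Hence

$$\|\Theta\|_F^2\le1/k,\qquad\|\Theta-P^\perp\Theta P^\perp\|_{\rm tr}\le2\sqrt{p\delta}.$$

Since $P^\perp KP^\perp\succeq0$, we get $\langle K,\Theta\rangle\ge-O(\varepsilon_*)$. The matrices $P^\perp\Theta P^\perp$ and $F$ belong to level $L$, and $\beta_L/k\lesssim\varepsilon_*$. With the choice of $\delta$, this gives $\|Z^+-\bar z\|_\beta^2\lesssim\varepsilon_*$. The $\hat z_t-z_t$ are martingale differences, so (4.2) yields

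$$\mathbb E\|Z_1-\bar y\|_\beta^2\lesssim\varepsilon_*(1+\mathbb E\mathcal E_z). \tag{4.7}$$

Lemma 3.2 and (4.6) now give

$$\langle G_0,Z^+\rangle\le\langle G_0+\nu I,\tilde Z\rangle-\nu+\frac{\mu k^2}{N^2}\le\Lambda-\nu+\frac{e_0}8+\tilde O(\varepsilon_*).$$

They also give $\langle K+S,Z^*\rangle\le\langle G_0,Z^*\rangle+\nu+\varepsilon_*$. By convexity and (3.2),

$$h(Z_1)-h(\bar y)\le(\sqrt{2e_1}+\sqrt{2e_0})\|Z_1-\bar y\|_\beta\le\frac{e_1+e_0}8+8\|Z_1-\bar y\|_\beta^2.$$

Finally, we have the identities

$$e_1=e_0+\tfrac78\langle G_0,Z^+-Z_0\rangle+h(Z_1),\qquad h(Z^*)+\langle G_0,Z^*-Z_0\rangle=-e_0.$$

Insert these relations and (4.7) into (4.5), and absorb $\tilde O(\varepsilon_*)\mathcal E_z$ once more. The result is

$$\mathbb E\Big[\tfrac78e_1+\frac{\mathcal E_g+\eta\mathcal E_z}{64\bar r}\Big]\le\tfrac38e_0+\tilde O(\eta).$$

Both claims follow, since $e_1\ge0$. ∎

### 4.3 Number of products

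The point of the next proof is that the iterates have only about $k$ significant eigenvalues, although they are built from $N$ sketches.

**Proposition 4.2.** *Under the same assumption, a phase uses $\tilde O\big(N(1+e_0/\eta)\big)$ products in expectation.*

*Proof.* The initialization and the sketches cost $\tilde O(N)$. Level $\ell<L$ costs $O(2^\ell)$ products every $2^\ell$ steps. It remains to bound the final dimension of $V$.

We first count the vectors added in Step 5. Recall that $P^\perp c_tP^\perp=0$ and $P^\perp(K+S_V)P^\perp\succeq0$. By the formula for the mirror step and induction on $t$, every $x$ in the support of $\mathcal X_t$ satisfies

$$P^\perp(-\ln x)P^\perp\succeq2\kappa P^\perp+\sum_{s=1}^t\psi_{t-s}P^\perp\hat\Delta_sP^\perp.$$

Here $\psi_0=1$ and $\psi_j=\sum_{r\le j}\pi_r\psi_{j-r}$ are deterministic numbers in $[0,1]$.

By Lemma 3.3, the last sum has the form $X-Y$ with $Y\succeq0$ and

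$$\mathbb E\big[\|X\|_F^2+\operatorname{tr}Y\big]\le C\,\mathbb E\sum_s(Nv_s^\perp+kv_s).$$

This uses Cauchy–Schwarz for the terms $Y_0$ and martingale orthogonality for the terms $Y_1$. Lemma 3.1 gives $v_s^\perp\le a^2\beta_L\|g_s\|_{\beta*}^2\lesssim a^2\varepsilon_*k\mathcal E_g$. With (4.1), the right side is $\lesssim k(1+\mathbb E\mathcal E_g/\eta)$.

Since $\kappa\ge1$, the matrix $X-Y$ has at most $4\|X\|_F^2+2\operatorname{tr}Y$ eigenvalues below $-\kappa$. By interlacing, $x$ has at most that many eigenvalues above $e^{-\kappa}$, plus $3k$. Step 5 runs $N/k$ times, so it adds $\lesssim N(1+\mathbb E\mathcal E_g/\eta)$ vectors in expectation.

We now count the vectors added in Step 3. Their number is at most $\dim\ker(\Xi-\zeta I)\le\operatorname{tr}\Xi/\zeta$. Let $s$ be the largest multiple of $k$ strictly below $t$. Let $x^\circ$ be the point selected at time $s$, with $x^\circ=z_0$ if $s=0$. During step $t$ we have $\operatorname{tr}(P_V^\perp x^\circ)\le pe^{-\kappa}=1/N$, and hence

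$$\operatorname{tr}(P_V^\perp x)\le2\|x^{1/2}-(x^\circ)^{1/2}\|_F^2+2/N.$$

The squared distance from $(x^\circ)^{1/2}$ to the mean square root under $\mathcal X_s$ is at most the variance of that square root. Therefore the $\mathcal X_t$-average of $\|x^{1/2}-(x^\circ)^{1/2}\|_F^2$ is at most $2\varrho(t,s)^2$. Lemma 3.1 gives $\operatorname{tr}\Xi\lesssim1+k\mathcal E_z$.

As $\zeta=k/N$, Step 3 adds $\lesssim N(1+\mathcal E_z)$ vectors. Proposition 4.1 completes the count. ∎

### 4.4 Restarts and recursive updates

*Proof of Theorem 1.1.* Choose $R_1=C\iota_1^C$ so that Proposition 4.1 gives $\mathbb Ee_1\le e_0/2+R_1\eta$ whenever $\eta\ge R_1\varepsilon_*$. Choose $R\ge80R_1^2$. Since $\iota_1=\iota+\ln R$, this is possible with $R$ polynomial in $\iota$.

Start from $Z=0$, whose error is at most $\Gamma$. In phase $r=0,1,\dots$, use

$$\varepsilon_r=\max\{(3/4)^r\Gamma,\ \varepsilon/20\},\qquad\eta=\varepsilon_r/(4R_1).$$

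By induction, the expected error before phase $r$ is at most $\varepsilon_r$. After $O(\iota)$ phases it is at most $\varepsilon/20$. By Proposition 4.2, each phase uses $\tilde O(N)$ products in expectation.

Stop and return $0$ if the count exceeds twenty times the bound on its expectation. Two applications of Markov's inequality, together with the failure probability of the subroutines, leave a success probability of at least $0.89$.

It remains to describe the registers. The sum $\sum_r\pi_ry_{t-r}$ is a combination of $J+1$ exponential moving averages. The matrix $\hat z_t$ is a sum of $L+1$ stored terms and $O(L)$ rank-one matrices. The stored term of level $\ell<L$ has rank $O(2^\ell)$ and changes every $2^\ell$ steps. The stored term of level $L$ and the output of a phase are multiples of $I$ plus matrices of rank $\tilde O(N)$. Multiples of $I$ do not affect $W=2\theta Z_{12}$. Thus $O(\iota)$ registers and $\tilde O(N)$ operations suffice. ∎

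## 5 Lower bounds

This section proves Theorem 1.2. Both hard objectives force the algorithm to locate the kernel of a random matrix. The first hides this matrix in the Hessian, and the second hides it in the linear term. By scaling and rotation, we take $\theta=1$ and $\Sigma={\rm diag}(\lambda_i)$.

### 5.1 A hidden kernel

Let $D\ge4r$, and let $X\in\mathbb R^{D\times(D-2r)}$ have independent $\mathcal N(0,1/D)$ entries. Put $A=XX^T$, and let $\Pi$ project onto its kernel, which has dimension $2r$.

**Lemma 5.1** (after Braverman et al. 2020 and Zhang et al. 2026, Section 4). *Suppose that an algorithm makes $q\le D/2-r$ products with $A$ and outputs $0\preceq\Psi\preceq I$ with $\operatorname{tr}\Psi\le r$. Then $\mathbb E\operatorname{tr}(\Psi\Pi)\le4r(q+r)/D$.*

*Proof.* We recall the argument. We may assume that the queries are orthonormal. The Schur complement of the first diagonal entry of a Wishart matrix is Wishart, with one dimension and one degree of freedom fewer, and is independent of the first column. By rotation invariance and induction, after $t$ queries the Schur complement of the queried block is Wishart conditionally on the past. Its kernel is a uniformly random $2r$-dimensional subspace of the unqueried space.

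The orthogonal projection of $\ker A$ onto the unqueried space lies in that kernel. So the compression of $\Pi$ to the unqueried space lies below the projector onto that kernel. The next query $u$ therefore has $\mathbb E\,u^T\Pi u\le2r/(D-t)$.

Finally, $\Psi$ is an average of projectors of rank at most $r$. Sample one, query its range with at most $r$ more products, and sum over the queries. ∎

Let $J_r=[I_r\ \ 0]\in\mathbb R^{r\times D}$. With probability at least $0.9$, the following all hold, and we then call $A$ *typical*.

1. $\|A\|_{\rm sp}\le C_0$, and the last $D-r$ rows of $X$ have least singular value at least $cr/D$.
2. All $r$ singular values of $J_r\Pi$ lie between $c\sqrt{r/D}$ and $C\sqrt{r/D}$.
3. $\operatorname{tr}(J_rA^\dagger J_r^T)\le CD$.

The first property is (G2). For the second, represent $\ker A$ as the range of a $D\times2r$ Gaussian matrix, and apply (G2) to this matrix and to its first $r$ rows. The third follows from Markov's inequality, since the inverse Wishart formula gives the mean $r(D-2r)/(2r-1)\le D$.

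Lemma 5.1 has the following consequence.

> $(\ast)$ For each $c'>0$ there is $c''>0$ with this property. Suppose that $r\le c''D$ and that, for every typical $A$, an algorithm outputs $\Psi$ as in the lemma with $\operatorname{tr}(\Psi\Pi)\ge c'r$ with probability at least $2/3$. Then it needs $c''D$ products with $A$.

### 5.2 The curvature term

**Proposition 5.2.** *If $r\le d$, $Cr\le D\le m$ and $\varepsilon\le cr\lambda_r/D^2$, then the algorithm of Theorem 1.2 has $q\ge cD$.*

*Proof.* Let $w$ be the upper left $r\times D$ block of $W$. Put $\gamma=(r/D)^2$ and $b=c_1\sqrt D\,r^{-3/2}$, and define

$$f(W)=\frac{\lambda_r}4\Big(\operatorname{tr}(wAw^T)/C_0+\gamma\|w-bJ_r\|_F^2\Big).$$

A gradient–vector product costs one product with $A$. For typical $A$, the function is $\Sigma$-smooth.

Its unconstrained minimizer is $w^*=b\gamma J_r(\gamma I+A/C_0)^{-1}$, padded with zeros. Since $\gamma^2/(\gamma+x)^2\le\gamma/x$ for $x>0$, properties 2 and 3 give

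$$\|w^*\|_F^2\le b^2\big(\|J_r\Pi\|_F^2+C_0\gamma\operatorname{tr}(J_rA^\dagger J_r^T)\big)\le Cb^2r^2/D\le1/r$$

for small $c_1$. Thus $w^*$ is feasible and $G^*=0$.

Also $w^*\Pi=bJ_r\Pi$, so $\|w^*\Pi\|_{\rm tr}\ge c_2$ for a constant $c_2\in(0,1]$. An $\varepsilon$-optimal point satisfies

$$\|w-w^*\|_F^2\le\frac{4\varepsilon}{\lambda_r\gamma}\le\frac{c_2^2}{4r}.$$

Let $\Psi$ project onto the row space of $w$. Then

$$\frac{c_2}2\le\|w\Pi\|_{\rm tr}\le\|w\|_F\|\Psi\Pi\|_F\le\frac2{\sqrt r}\sqrt{\operatorname{tr}(\Psi\Pi)}.$$

Now apply $(\ast)$. ∎

### 5.3 The gradient term

**Proposition 5.3.** *Suppose that $Cr\le D\le\min(d,m)$ and $\varepsilon\le c\sigma_D(r/D)^2$. Suppose also that $r=1$ or $\varepsilon\le c\lambda_r/r$. Then the algorithm of Theorem 1.2 has $q\ge cD$.*

*Proof.* We rescale $A$ so that its kernel has substantial weight on the first $r$ coordinates. Put

$$T={\rm diag}(\sqrt{r/D}\,I_r,\ I_{D-r}),\qquad H=TAT/C_0.$$

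Let $\Pi'$ project onto $\ker H=T^{-1}\ker A$, and suppose that $A$ is typical. Then $0\preceq H\preceq I$. The nonzero eigenvalues of $H$ are those of $X^TT^2X/C_0$, so property 1 bounds them below by $\gamma=c(r/D)^2$. Property 2 gives two more facts:

- $|Ty|\ge c_3|y|$ for all $y\in\ker H$;
- for each $i\le r$, some $y_i\in\ker H$ has $J_ry_i$ equal to the $i$th basis vector and $|y_i|^2\le1/c_4$.

By dimension, there is also a unit $y_0\in\ker H$ with $J_ry_0=0$.

Let $w$ be the upper left $D\times D$ block of $W$, and define

$$f(W)=\sigma_D\big(1-\langle I-H,w\rangle\big)+\frac{\lambda_r}2\Big\|J_rwJ_r^T-\frac{c_4}rI_r\Big\|_F^2.$$

This function is $\Sigma$-smooth, and a gradient–vector product costs one product with $A$. Both terms are nonnegative on the feasible set. Both vanish at $\frac{c_4}r\sum_{i=1}^ry_iy_i^T+\xi y_0y_0^T$, where $\xi\ge0$ makes the trace equal to $1$. So $f^*=0$ and $G^*=-\sigma_D(I-H)$, padded with zeros. In particular, $\sigma_j(G^*)\le\sigma_j$ for all $j$.

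Let $W$ be feasible and $\varepsilon$-optimal. Take a singular value decomposition $w=\sum_is_iu_iv_i^T$, and put $\Omega=\sum_is_iv_iv_i^T$. For unit vectors, $u^T(I-H)v\le1-\frac12v^THv$. The first term of $f$ therefore gives

$$1-\operatorname{tr}\Omega+\tfrac\gamma2\operatorname{tr}(\Omega\Pi'^\perp)\le\varepsilon/\sigma_D.$$

Hence $\operatorname{tr}\Omega\ge1/2$ and $\operatorname{tr}(\Omega\Pi'^\perp)\le\chi$. The constant $\chi$ can be made as small as we wish by the choice of $c$ in the hypothesis.

If $r=1$, put $\Psi_0=\Omega$. Otherwise, the second term of $f$ gives $\|J_rwJ_r^T-\frac{c_4}rI_r\|_F^2\le c_4^2/(8r)$. So at least $r/2$ singular values of $w$ are at least $c_4/(2r)$. In this case, let $\Psi_0$ project onto the top $\lceil r/2\rceil$ right singular vectors, so that $\Psi_0\preceq(2r/c_4)\Omega$. In both cases,

$$r/2\le\operatorname{tr}\Psi_0\le r,\qquad\operatorname{tr}(\Psi_0\Pi'^\perp)\le Cr\chi.$$

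For any vector $v$, we have $T\Pi'v\in\ker A$. It follows that $|\Pi Tv|\ge c_3|\Pi'v|-|\Pi'^\perp v|$, and so

$$|\Pi Tv|^2\ge\tfrac12c_3^2|\Pi'v|^2-|\Pi'^\perp v|^2.$$

For small $\chi$, the matrix $\Psi=T\Psi_0T$ thus has $\operatorname{tr}(\Psi\Pi)\ge c_3^2r/8$. It is computed from the output alone, so $(\ast)$ applies. ∎

### 5.4 Proof of Theorem 1.2

Write $k=k_\varepsilon$ and $N_\varepsilon=k+N_1+N_2$, following the order in (1.2). The definition of $k$ gives $\lambda_k\ge\varepsilon(k-1)$, so $k\le N_1+1$.

Let $r_0\le k$ attain $N_1=\sqrt{r_0\lambda_{r_0}/\varepsilon}$. For a small constant $c_5$, take $r=\lceil c_5r_0\rceil$. Then

$$\sqrt{r\lambda_r/\varepsilon}\ge\sqrt{c_5}\,N_1,\qquad r\le c_5(N_1+1)+1.$$

Take $D=\lfloor\sqrt{cc_5}\,N_1\rfloor$, with $c$ from Proposition 5.2. If $c_5$ is small enough and $N_1$ exceeds a constant, then $D\ge Cr$. Hence $q\ge cN_1-C$.

If $N_2\le Ck$, this proves the theorem. Otherwise, take $r=\max(1,\lfloor c_6k\rfloor)$. For small $c_6$, either $r=1$ or $\varepsilon\le c\lambda_r/r$. Take $D=\lfloor c_7N_2\rfloor$ with $c_7\le1/2$. We have $D\le\min(d,m)$, because $N_2\le d$ and $N_\varepsilon\le m$.

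The choice $j=D-1$ in (1.2) gives $k\sqrt{\sigma_D/\varepsilon}\ge N_2/2$. Since $r\ge c_6k/2$,

$$\sigma_D(r/D)^2\ge\varepsilon c_6^2/(16c_7^2).$$

Choose $c_7$ small relative to $c_6$, and then the threshold for $N_2/k$ large enough that $D\ge Cr$. Proposition 5.3 gives $q\ge cN_2$. Averaging the two bounds proves the theorem. ∎

## 6 Multi-task least squares and multinomial logistic regression

This section proves Corollary 1.3 and translates it into costs for a star network.

*Proof of Corollary 1.3.* The objective is $\Sigma$-smooth. Its gradient at the optimum is $G^*=\frac1n\sum_ix_i\nabla\ell_i(W^{*T}x_i)^T$, so $\|\Sigma^{-1/2}G^*\|_F\le\rho$. The rearrangement inequality for traces gives

$$\sigma_j(G^*)^2\sum_{i\le j}\lambda_i^{-1}\le\sum_i\sigma_i(G^*)^2/\lambda_i\le\operatorname{tr}(\Sigma^{-1}G^*G^{*T})\le\rho^2.$$

Hence Theorem 1.1 applies.

Each hard objective of Section 5 has the form $\sum_{i\le d}f_i(W_i)$, where $W_i$ is the $i$th row of $W$ and $f_i$ is $\lambda_i$-smooth. Take $n=d$, let $x_i$ be $\sqrt{d\lambda_i}$ times the $i$th basis vector, and put $\ell_i(y)=d\,f_i(y/\sqrt{d\lambda_i})$. The mean squared residual is then $\sum_i|\nabla f_i(W_i^*)|^2/\lambda_i$. It is zero for the first objective, and at most $\sigma_D^2\sum_{i\le D}\lambda_i^{-1}=\rho^2$ for the second. So the lower bound holds within the class.

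For $\lambda_i=i^{-a}$, we have $k_\varepsilon\asymp\varepsilon^{-1/(1+a)}$ and $\sigma_j\asymp j^{-(1+a)/2}$. The second term of (1.2) has order $\max(k_\varepsilon,\varepsilon^{-1/2})$. The third is balanced when $j^{(5+a)/4}\asymp k_\varepsilon\varepsilon^{-1/2}$, which gives the exponent $\frac{2(3+a)}{(1+a)(5+a)}$. This exponent always exceeds $1/(1+a)$. It equals $1/2$ when $a^2+2a-7=0$. ∎

Multi-task least squares belongs to this class with $\rho^2=2f^*$. Multinomial logistic regression belongs to it with $\rho^2=2$. In the noiseless least squares experiments of Zheng (2018), we have $G^*=0$, and the third term of (1.2) disappears.

The low-rank representation of that thesis carries over to our algorithm. Each worker stores the predictions $W^Tx_i$ of its samples for each register. A product or a register operation then costs $O(n(d+m))$ operations over all workers, and $O(d+m)$ numbers per link.

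In total, the workers perform $\tilde O(N_\varepsilon n(d+m))$ operations, and each link carries $\tilde O(N_\varepsilon(d+m))$ numbers. The master works with explicit matrices of rank $\tilde O(N_\varepsilon)$, at a cost independent of $n$.

## 7 Conclusion

We asked how many gradient–vector products trace norm minimization requires. Formula (1.2) gives the answer, up to logarithmic factors, for every feature spectrum and every bound on the spectrum of the optimal gradient, provided $m\ge N_\varepsilon$. It has three consequences.

- The cost of acceleration and the cost of eigenvector computation add. No Lanczos run is needed at each step.
- For a flat feature spectrum and a flat gradient spectrum in high dimension, the $\varepsilon^{-3/2}$ count of Frank-Wolfe with Lanczos iteration is optimal. Polynomial decay of either spectrum lowers the exponent.
- The upper bound covers general, symmetric and positive semidefinite matrices, without an eigengap assumption.

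The results have limits. The logarithmic factors are large and have not been optimized, and the algorithm has not been tested numerically. The lower bound concerns products, so it does not cover function values or arbitrary messages. It is also a worst case over losses, and a particular loss may be easier. Finally, we have not analyzed plain Frank-Wolfe with a constant number of power iterations.
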